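# The Price of Independence in Online Learning with a Shared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ online classification tasks whose hinge losses are combined on each round by an absolute norm. An algorithm that sees all of the tasks can match the best fixed linear hypotheses. We ask how close one can come with $k$ learners that never communicate. For the $L_\infty$ norm and $k\ge2$, the optimal competitive ratio is exactly $k/2+5/8$. Learners that have no regret on their own tasks cannot do better than $k$, and we find the exact trade-off between individual and collective performance. We also determine the optimal ratio for every $r$-max norm, and for every $p$-norm once $k$ is large enough. For any other symmetric norm we determine it to within $1/8$, and for an arbitrary absolute norm up to a lower-order term. The upper bounds are attained by deterministic polynomial-time algorithms. The lower bounds hold for i.i.d. examples and for learners that share random bits.

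**Keywords:** online learning, multitask learning, competitive analysis, absolute norms, perceptron

## 1. Introduction

In the multitask model of Dekel, Long and Singer (2007), $k$ binary classification problems are presented in parallel. Round $t$ produces a vector $\ell_t$ of $k$ hinge losses, and the cost of the round is $\|\ell_t\|$ for a fixed absolute norm. The tasks may be unrelated, so this norm is the only reason to learn them together. Dekel et al. give joint updates whose cumulative cost exceeds that of any fixed linear hypotheses by a sublinear term. To justify joint learning, they show that under the $L_\infty$ norm, $k$ separate Perceptrons can lose a factor of $(k+1)/2$.

Their example concerns one algorithm, which was designed without the shared loss in mind. Suppose instead that we may design the $k$ learners as we please, subject to the rule that each sees only its own task. We call such learners a *team*, and we call the best factor that a team can guarantee the *price of independence* of the norm. Our goal is to compute this price.

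The obvious strategy is for each learner to minimize its own loss. Since a learner knows nothing about the other tasks, it may seem that it has nothing better to do. This is false. Consider an instance whose label is positive 51% of the time. A learner that minimizes its own loss must commit to the positive label. The competitor may take the negative label at almost the same individual cost, and its errors may all fall on rounds that it is already paying for because of other tasks. The learner then errs on precisely the rounds that the competitor gets for free. By hedging, the learner halves its loss on those rounds, at a small cost to itself. We find the optimal way to hedge, and we show how to carry it out on arbitrary sequences. Three examples illustrate the results.

**The $L_\infty$ and $r$-max Norms** The $r$-max norm is the sum of the $r$ largest absolute coordinates. We prove that its price of independence is $\Phi(k/r)$, where

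$$
\Phi(\kappa)=\begin{cases}\frac12\left(1+\sqrt{4\kappa-3}\right)&\text{if }1\le\kappa\le\frac74\\[2pt] \frac{\kappa}{2}+\frac58&\text{if }\kappa\ge\frac74 .\end{cases}\tag{1}
$$

In particular, the price of the $L_\infty$ norm is $k/2+5/8$ for all $k\ge2$. To attain it, a team must allow a learner to lose a factor of $9/8$ on its own task. If every learner has no regret on its own task, the best ratio is $k$.

**The $p$-Norms** For $1<p<\infty$, the price is exactly $(k^{1-1/p}+1)/2$ whenever $k^{1-1/p}\ge2^p-1$. Thus the price of the Euclidean norm is $(\sqrt k+1)/2$ for all $k\ge9$.

**Tasks of Unequal Importance** For a general absolute norm, the price is governed by the values of the norm on binary vectors. Learners that choose a linear hypothesis before seeing the instance pay a different price, which we compute exactly. The gap can be large. For the norm $\max_j2^{-j}|v_j|$, such learners lose a factor of $k$, while the price of independence is less than $4$.

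The closest earlier result is the counter-example of Dekel et al. (2007). Our lower bounds borrow its pattern of simultaneous and isolated errors. The only earlier upper bound that we know of comes from comparing the norm with the $L_1$ norm. For the $L_\infty$ norm this gives the factor $k$ that relates Hamming loss to subset loss in multilabel classification (Dembczyński et al., 2012; Wu and Zhu, 2020). Work on distributed online learning asks how much communication suffices for small regret (Kanade et al., 2012; van der Hoeven et al., 2022), including the case of losses combined by a $p$-norm (Woodruff and Zhou, 2026). Competitive analysis of decisions made without communication goes back to Papadimitriou and Yannakakis (1991) and Deng and Papadimitriou (1996), who treat scheduling problems.

Our algorithms combine new hedging rules with two standard updates. The first is an approachability update (Blackwell, 1956), run with the kernel of Shalev-Shwartz et al. (2011). The second is a multiplicative update for specialists (Freund et al., 1997; Gaillard et al., 2014), with a Gaussian prior as in Kakade and Ng (2004). Near a tie, our rule for the $L_\infty$ norm coincides with the proportional-to-squares rule of social choice (see Anshelevich and Postl, 2017).

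Section 2 defines the model, and Section 3 settles the case of linear learners. In Section 4 we describe a skeleton for hedging algorithms and prove the lemma on which their analysis rests. We derive loss bounds from it in Section 5 and matching lower bounds in Section 6. Section 7 discusses what remains open.

## 2. Independent Teams

On round $t$, learner $j$ receives an instance $\mathbf x_{t,j}\in\mathbb R^{n_j}$ with $\|\mathbf x_{t,j}\|_2\le1$. It outputs a real score $f_{t,j}$, receives a label $y_{t,j}\in\{-1,+1\}$, and suffers the loss $\ell_{t,j}=[1-y_{t,j}f_{t,j}]_+$. The score may depend on the current instance, on the earlier examples of task $j$, and on a random seed common to the team. A *competitor* is a tuple $\mathbf w_1^\star,\dots,\mathbf w_k^\star$, with losses $\ell^\star_{t,j}=[1-y_{t,j}\mathbf w_j^\star\cdot\mathbf x_{t,j}]_+$.

A team is *$\alpha$-competitive* if, for every choice of dimensions and every $B>0$,

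$$
\mathbb E\sum_{t=1}^T\|\ell_t\|\;\le\;\alpha\sum_{t=1}^T\|\ell_t^\star\|+o(T),\tag{2}
$$

uniformly over input sequences and over competitors with $\max_j\|\mathbf w_j^\star\|_2\le B$. The price of independence, denoted $\mathrm{PI}$, is the infimum of the achievable values of $\alpha$. Our lower bounds allow the team to know the norm, the dimensions, $B$ and $T$. Our algorithms do not use $B$, and their $o(T)$ terms do not depend on the dimensions.

A team is *locally $\beta$-competitive* if each member, viewed as a team for a single task, is $\beta$-competitive. If this holds with $\beta=1$, the team is *locally no-regret*.

Let $c_j=\|\mathbf e_j\|$ be the cost of a unit loss on task $j$ alone, and let $\mathbf 1_S$ be the indicator vector of a set $S$ of tasks. We define the *overlap* and the *binary overlap* of the norm by

$$
\kappa=\max_{\mathbf v\ge0,\ \mathbf v\ne0}\frac{\mathbf c\cdot\mathbf v}{\|\mathbf v\|},\qquad\qquad\kappa_0=\max_{S\ne\emptyset}\frac{\mathbf c\cdot\mathbf 1_S}{\|\mathbf 1_S\|}.
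$$

Both measure how much is saved by suffering several losses on the same round. Absolute norms are monotone on the non-negative orthant, and the triangle inequality gives

$$
\|\mathbf v\|\le\mathbf c\cdot\mathbf v\le\kappa\|\mathbf v\|\qquad\text{for all }\mathbf v\ge0.\tag{3}
$$

An absolute norm is *symmetric* if it is invariant under permutations of the coordinates. In that case, averaging $\mathbf v$ over all permutations preserves $\mathbf c\cdot\mathbf v$ and does not increase $\|\mathbf v\|$. Hence $\kappa=\kappa_0=kc_1/\|\mathbf 1\|$. This equals $k^{1-1/p}$ for the $p$-norm and $k/r$ for the $r$-max norm.

All of our lower bounds average Equation (2) over a random input. We first draw a competitor $W$, and then draw i.i.d. rounds from a distribution that depends on $W$. We say that $W$ is *hidden* if, for each $j$, the conditional law of $(\mathbf x_{t,j},y_{t,j})$ given $W$ does not depend on $W$. The seed and the first $t-1$ examples of task $j$ determine a function $h_{t,j}$ with $f_{t,j}=h_{t,j}(\mathbf x_{t,j})$.

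**Lemma 1** *If $W$ is hidden then, for each $t$ and $j$, the function $h_{t,j}$ is independent of the pair consisting of $W$ and all of the random choices made on round $t$.*

**Proof** Given $W$, the seed and the past of task $j$ are independent of round $t$, and their joint law does not depend on $W$. ■

## 3. Teams of Linear Learners

A team is *linear* if every $h_{t,j}$ has the form $\mathbf x\mapsto\mathbf w_{t,j}\cdot\mathbf x$. All of the algorithms of Dekel et al. (2007) predict in this way. We show that no linear team improves on separate Perceptrons.

**Theorem 2** *For every absolute norm, the smallest competitive ratio of a linear team is $\kappa$. It is attained by a team that is locally no-regret.*

**Proof** Corollary 5 of Dekel et al. (2007), applied to one task, states that the aggressive Perceptron with step size $1/\sqrt T$ satisfies

$$
\sum_t\ell_{t,j}\le\sum_t\ell^\star_{t,j}+\frac{\sqrt T}{2}\left(\|\mathbf w_j^\star\|_2^2+1\right).
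$$

Multiplying by $c_j$, summing over $j$ and using Equation (3) gives the ratio $\kappa$.

For the lower bound, fix integers $d_1,\dots,d_k\ge2$. Task $j$ uses the instances

$$
\mathbf q_{j,i}=\mathbf e_i-\frac1{d_j}\sum_{l=1}^{d_j}\mathbf e_l\qquad(1\le i\le d_j),
$$

together with an *idle* instance $\mathbf e_{d_j+1}$. All labels are positive. Draw $\sigma_j$ uniformly from $\{1,\dots,d_j\}$ and set $\mathbf w_j^\star=\mathbf e_{d_j+1}-d_j\mathbf e_{\sigma_j}$. This vector has loss $d_j$ on $\mathbf q_{j,\sigma_j}$ and no loss on any other instance.

Each round is one of $D=1+\sum_j(d_j-1)$ equally likely kinds. On the *joint* round, every task $j$ receives $\mathbf q_{j,\sigma_j}$. For each $j$ and each $i\ne\sigma_j$ there is a *solo* round, on which task $j$ receives $\mathbf q_{j,i}$ and the other tasks are idle. Each $\mathbf q_{j,i}$ appears with probability $1/D$, so the competitor is hidden. Its expected cost per round is $\|\mathbf d\|/D$.

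Since $\sum_i\mathbf q_{j,i}=0$, every $\mathbf w$ satisfies $\sum_i[1-\mathbf w\cdot\mathbf q_{j,i}]_+\ge d_j$. By Lemma 1, the solo rounds of task $j$ contribute at least

$$
\frac{c_j}{D}\Big(1-\frac1{d_j}\Big)\,\mathbb E\sum_i[1-\mathbf w_{t,j}\cdot\mathbf q_{j,i}]_+\;\ge\;\frac{c_j(d_j-1)}{D}
$$

to the expected cost of round $t$. Therefore $\alpha\ge\mathbf c\cdot(\mathbf d-\mathbf 1)/\|\mathbf d\|$. Take $d_j=2+\lceil Nv_j\rceil$, where $\mathbf v$ attains $\kappa$, and let $N\to\infty$. ■

## 4. Hedging with Weighted Votes

We now describe a single learner, and omit the index $j$ where possible. The learner has two parameters. The first is a bounded *weight function* $\omega:[0,1]\to[0,C]$, which we call *admissible* if

$$
s\,\omega(s)+(1-s)\,\omega(1-s)\ge1\qquad\text{for all }s\in[0,1].\tag{4}
$$

The second is a width $\delta\in(0,1]$, which defines the ramp

$$
\phi(z)=1-\min\Big\{1,\frac{[1-z]_+}{2\delta}\Big\}.
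$$

This function rises linearly from $0$ at $z=1-2\delta$ to $1$ at $z=1$. We regard $\phi(y\,\mathbf w\cdot\mathbf x)$ as the support that $\mathbf w$ gives to the label $y$. On each round the learner computes a non-negative vote for each label, and turns the two votes into a score as shown in Figure 1.

> **input:** admissible weight function $\omega$, width $\delta$
>
> **for** $t=1,2,\dots$
> - receive $\mathbf x_t$ and compute votes $V_t^+,V_t^-\ge0$
> - for $y=\pm1$, set $s^y=V_t^{-y}/(V_t^++V_t^-)$, or $s^y=1/2$ if both votes are zero
> - for $y=\pm1$, set $g^y=s^y\omega(s^y)$
> - predict $f_t=(g^--g^+)/(g^-+g^+)$
> - receive $y_t$ and set $s_t=s^{y_t}$, $\ g_t=s_t\,\omega(s_t)$, $\ m_t=(1-s_t)\,\omega(s_t)$
> - update the voting rule using $g_t$ and $m_t$

Figure 1: The hedging skeleton for one member of the team.

The loss of this learner is $2g_t/(g^++g^-)$, and $g^++g^-\ge1$ by admissibility. Together with the definitions, this gives

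$$
\ell_t\le2g_t,\qquad g_tV_t^{y_t}=m_tV_t^{-y_t},\qquad g_t+m_t=\omega(s_t)\le C.\tag{5}
$$

For a vector $\mathbf w^\star$ with margins $z_t=y_t\mathbf w^\star\cdot\mathbf x_t$, define the *imbalance*

$$
\Delta(\mathbf w^\star)=\sum_{t=1}^T\big(g_t\,\phi(z_t)-m_t\,\phi(-z_t)\big).
$$

When the imbalance is small, the learner's loss on rounds where $\mathbf w^\star$ is right can be charged to rounds where $\mathbf w^\star$ is wrong. The next lemma uses this to reduce the analysis of a team to an inequality about one round. We write $\circ$ for the coordinatewise product.

**Lemma 3** *For $\mathbf s\in[0,1]^k$ and $\mathbf z\in\mathbb R^k$, put*

$$
g_j=s_j\omega(s_j),\quad m_j=(1-s_j)\omega(s_j),\quad u_j=1-\phi(z_j),\quad\bar u_j=\phi(-z_j),\quad\ell_j^\star=[1-z_j]_+.
$$

*Assume that, for all such $\mathbf s$ and $\mathbf z$,*

$$
\|\mathbf g\circ\mathbf u\|+\sum_{j=1}^kc_jm_j\bar u_j\;\le\;\frac\alpha2\,\|\ell^\star\|.\tag{6}
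$$

*Then a team whose members follow Figure 1 satisfies, for every input sequence and every competitor,*

$$
\sum_{t=1}^T\|\ell_t\|\le\alpha\sum_{t=1}^T\|\ell_t^\star\|+2\sum_{j=1}^kc_j\,\Delta_j(\mathbf w_j^\star).
$$

**Proof** Fix a round and write $g_j=g_ju_j+g_j\phi(z_j)$. Equations (5), (3) and (6) give

$$
\tfrac12\|\ell\|\;\le\;\|\mathbf g\circ\mathbf u\|+\sum_jc_jg_j\phi(z_j)\;\le\;\tfrac\alpha2\|\ell^\star\|+\sum_jc_j\big(g_j\phi(z_j)-m_j\phi(-z_j)\big).
$$

Summing over the rounds proves the lemma. ■

Each imbalance involves only one task, so it can be controlled without communication. We give two voting rules that do so. The first is efficient and does not need to know $T$. The second has an explicit polynomial rate.

For *kernel votes*, let $\Psi(\mathbf x)=(2^{-i/2}\mathbf x^{\otimes i})_{i\ge0}$. On the unit ball we have $\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle=(1-\mathbf x\cdot\mathbf x'/2)^{-1}$, and in particular $\|\Psi(\mathbf x)\|_2^2\le2$. The learner keeps two vectors $F^+$ and $F^-$, initially zero, and votes $V_t^y=[\langle F^y,\Psi(\mathbf x_t)\rangle]_+$. It sets $m_t'=m_t$ if $V_t^{-y_t}>0$ and $m_t'=0$ otherwise, and updates

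$$
F^{y_t}\leftarrow F^{y_t}+g_t\Psi(\mathbf x_t),\qquad F^{-y_t}\leftarrow F^{-y_t}-m_t'\Psi(\mathbf x_t).
$$

Round $t$ takes $O(t)$ kernel evaluations.

**Lemma 4** *With kernel votes, $\Delta(\mathbf w^\star)\le o(T)$ for every fixed $B$, uniformly over dimensions, input sequences and vectors with $\|\mathbf w^\star\|_2\le B$.*

**Proof** Before the update on round $t$, Equation (5) gives

$$
g_t\langle F^{y_t},\Psi(\mathbf x_t)\rangle-m_t'\langle F^{-y_t},\Psi(\mathbf x_t)\rangle\le g_tV_t^{y_t}-m_tV_t^{-y_t}=0.
$$

The update therefore increases $\|F^+\|_2^2+\|F^-\|_2^2$ by at most $2(g_t^2+m_t^2)\le2C^2$. The final value of this sum is at most $2C^2T$.

Fix $\varepsilon>0$ and a polynomial $P(z)=\sum_iP_iz^i$ within $\varepsilon$ of $\phi$ on $[-B,B]$. Let $Q^2=\sum_i2^iP_i^2B^{2i}$. The vector $H^y=(2^{i/2}P_i(y\mathbf w^\star)^{\otimes i})_{i\ge0}$ has length at most $Q$, and $\langle H^y,\Psi(\mathbf x)\rangle=P(y\mathbf w^\star\cdot\mathbf x)$. For the final vectors $F^\pm$, the Cauchy-Schwarz inequality gives

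$$
\sum_t\big(g_tP(z_t)-m_t'P(-z_t)\big)=\langle H^+,F^+\rangle+\langle H^-,F^-\rangle\le2CQ\sqrt T.
$$

Since $m_t'\le m_t$ and $\phi\ge0$, we obtain $\Delta(\mathbf w^\star)\le2CQ\sqrt T+C\varepsilon T$. Here $\varepsilon$ is arbitrary, and $Q$ depends only on $\varepsilon$, $B$ and $\delta$. ■

For *Gaussian votes*, let $\eta=T^{-1/4}/2$ and $\mu_1=N(0,4\eta^2I)$. The learner votes $V_t^y=\int\phi(y\mathbf w\cdot\mathbf x_t)\,d\mu_t(\mathbf w)$ and updates $d\mu_{t+1}=(1+\eta\psi_t)\,d\mu_t$, where

$$
\psi_t(\mathbf w)=\frac{g_t\,\phi(y_t\mathbf w\cdot\mathbf x_t)-m_t\,\phi(-y_t\mathbf w\cdot\mathbf x_t)}{C}\in[-1,1].
$$

**Lemma 5** *With Gaussian votes, $\Delta(\mathbf w^\star)\le C\,T^{3/4}\big(\|\mathbf w^\star\|_2^2+1/\delta\big)$ for every $\mathbf w^\star$.*

**Proof** By Equation (5), $\int\psi_t\,d\mu_t=0$, so each $\mu_t$ is a probability measure. Let $\nu=N(\mathbf w^\star,4\eta^2I)$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,

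$$
0\le\mathrm{KL}(\nu\,\|\,\mu_{T+1})=\frac{\|\mathbf w^\star\|_2^2}{8\eta^2}-\sum_t\int\ln(1+\eta\psi_t)\,d\nu\le\frac{\|\mathbf w^\star\|_2^2}{8\eta^2}-\eta\sum_t\int\psi_t\,d\nu+\eta^2T.
$$

The function $\psi_t$ is $1/(2\delta)$-Lipschitz in $\mathbf w\cdot\mathbf x_t$, and this inner product has standard deviation at most $2\eta$ under $\nu$. Hence $\psi_t(\mathbf w^\star)\le\int\psi_t\,d\nu+\eta/\delta$. It follows that

$$
\frac{\Delta(\mathbf w^\star)}{C}\le\frac{\|\mathbf w^\star\|_2^2}{8\eta^3}+\eta T\Big(1+\frac1\delta\Big).
$$

Substituting $\eta$ and using $\delta\le1$ completes the proof. ■

With either voting rule, an admissible weight function that satisfies Equation (6) yields an $\alpha$-competitive team.

## 5. Three Weight Functions

Our first weight function depends neither on the norm nor on the number of tasks. Throughout this section, a positive number divided by zero is read as $+\infty$.

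**Theorem 6** *Let $b\in[\frac12,1]$ and $a=(1+b)^2/(4b)$. Set $\delta=1$ and*

$$
\omega(s)=\min\Big\{a,\frac b{1-s}\Big\}.
$$

*The resulting team is locally $a$-competitive, and it is $\big(a+(\kappa-1)b\big)$-competitive for every absolute norm. Consequently, $\mathrm{PI}\le\Phi(\kappa)$.*

**Proof** We begin with admissibility. At $s\in\{0,1\}$, the left-hand side of Equation (4) is $a\ge1$. For $0<s<1$, after exchanging $s$ and $1-s$ if necessary, it equals one of

$$
a,\qquad b\Big(\frac s{1-s}+\frac{1-s}s\Big),\qquad as+\frac bs-b.
$$

The second expression is at least $2b\ge1$, and the third is at least $2\sqrt{ab}-b=1$.

We next verify Equation (6). Since $\delta=1$, we have $u_j=\bar u_j=\min\{1,\ell_j^\star/2\}$. The definition of $\omega$ gives $m_j\le b$ and $g_j+m_j\le a$. Thus $g_j\le(a-b)+(b-m_j)$, where both summands are non-negative. By Equation (3),

$$
\|\mathbf g\circ\mathbf u\|+\sum_jc_jm_ju_j\le(a-b)\|\mathbf u\|+\sum_jc_j(b-m_j)u_j+\sum_jc_jm_ju_j\le(a-b+b\kappa)\|\mathbf u\|.
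$$

This proves the competitive ratio. The local guarantee is the case of a single task, where $\kappa=1$. Finally,

$$
a+(\kappa-1)b=\frac12+\frac1{4b}+\Big(\kappa-\frac34\Big)b.
$$

The unique minimizer on $[\frac12,1]$ is $b^\star=\max\{\frac12,(4\kappa-3)^{-1/2}\}$, and the minimum is $\Phi(\kappa)$. ■

For example, with $b=1/2$ and Gaussian votes, every sequence and every competitor satisfy

$$
\sum_{t=1}^T\|\ell_t\|_\infty\le\Big(\frac k2+\frac58\Big)\sum_{t=1}^T\|\ell_t^\star\|_\infty+\frac94\,T^{3/4}\sum_{j=1}^k\big(\|\mathbf w_j^\star\|_2^2+1\big).
$$

A narrower ramp gives a vote only to confident hypotheses. This lets us replace the overlap by the binary overlap.

**Theorem 7** *For every absolute norm, $\mathrm{PI}\le\big(1+\sqrt{\kappa_0/2}\big)^2$.*

**Proof** Take $\delta<1$ and $\omega(s)=\min\{1/s,\,1/(2-2s)\}$, which is at most $3/2$. In Equation (4), either one summand equals $1$, or the sum is $\frac12\big(\frac s{1-s}+\frac{1-s}s\big)\ge1$. So $\omega$ is admissible.

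We have $g_j\le1$, $m_j\le1/2$ and $u_j\le\ell_j^\star/(2\delta)$. Let $S=\{j:\bar u_j>0\}$. Every $j\in S$ has $\ell_j^\star>2(1-\delta)$, so $\|\mathbf 1_S\|\le\|\ell^\star\|/(2-2\delta)$. The left-hand side of Equation (6) is therefore at most

$$
\frac{\|\ell^\star\|}{2\delta}+\frac{\kappa_0}2\|\mathbf 1_S\|\le\frac12\Big(\frac1\delta+\frac{\kappa_0}{2(1-\delta)}\Big)\|\ell^\star\|.
$$

Choosing $\delta=1/(1+\sqrt{\kappa_0/2})$ proves the theorem. ■

For $p$-norms, a weight function adapted to the norm lowers the constant $5/8$ to $1/2$.

**Theorem 8** *Let $1<p<\infty$, and assume that $\kappa=k^{1-1/p}\ge2^p-1$. Then the $p$-norm has $\mathrm{PI}\le(\kappa+1)/2$.*

**Proof** Set $\delta=1$ and

$$
\omega(s)=\frac12\left(\frac{1+\kappa}{s^p+\kappa(1-s)^p}\right)^{1/p}.\tag{7}
$$

Appendix A shows that $\omega$ is admissible. By construction, $g_j^p+\kappa m_j^p=(1+\kappa)/2^p$. Equation (3) and the concavity of the $p$'th root give

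$$
\begin{aligned}
\|\mathbf g\circ\mathbf u\|_p+\sum_jm_ju_j&\le\|\mathbf g\circ\mathbf u\|_p+\kappa\|\mathbf m\circ\mathbf u\|_p\\
&\le(1+\kappa)\left(\frac{\sum_j(g_j^p+\kappa m_j^p)\,u_j^p}{1+\kappa}\right)^{1/p}=\frac{1+\kappa}2\,\|\mathbf u\|_p.
\end{aligned}
$$

Since $\bar{\mathbf u}=\mathbf u\le\ell^\star/2$, Equation (6) follows. ■

## 6. Lower Bounds for Arbitrary Teams

We now turn the 51% example of the introduction into a general construction. Each task contains coins of three types. Types 1 and 2 have the same bias, and a learner cannot tell them apart. The competitor takes the likelier label on type 1 and the other label on type 2. A coin of type 3 is fair. In the following lemma, $\pi_j$ is the weight that learner $j$ places on the less likely label of a biased coin.

**Lemma 9** *Let $S$ be a non-empty set of tasks and let $\lambda>1$ be rational. Let $(Z_j)_{j\in S}$ be jointly distributed variables in $\{1,2,3\}$, with common rational marginals $\Pr[Z_j=i]=\gamma_i$. For every $\alpha$-competitive team there are numbers $\pi_j\in[0,1]$ such that*

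$$
\alpha\|\mathbf 1_S\|\ge\mathbb E\|\boldsymbol\xi\|+\sum_{j\in S}c_j\Big(\gamma_1\lambda\pi_j+\frac{\gamma_2(1-\pi_j)}\lambda+\frac{\gamma_3}2\Big).\tag{8}
$$

*Here $\xi_j$ equals $1-\pi_j$, $\pi_j$ or $\frac12$ when $Z_j$ equals $1$, $2$ or $3$ respectively, and $\xi_j=0$ for $j\notin S$. If $\gamma_3=0$ and the team is locally $\beta$-competitive, then the same numbers satisfy*

$$
1+(\lambda-1)\pi_j\le\beta\qquad\text{for all }j\in S.\tag{9}
$$

**Proof** Choose $D>0$ so that $N_1=D\gamma_1$ and $N_2=D\gamma_2/\lambda$ are integers. Each task has $N=N_1+N_2$ *biased* instances, one *fair* instance and one *idle* instance, which are distinct coordinate vectors. The idle instance always has a positive label, and the competitor gives it weight $1$. Independently for each task, a uniformly random set of $N_1$ biased instances is given type 1 and weight $+1$. The other biased instances have type 2 and weight $-1$. The fair instance has type 3 and a uniformly random weight in $\{-1,+1\}$.

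Put $(\lambda_1,\lambda_2,\lambda_3)=(\lambda,1/\lambda,1)$. Each round is drawn as follows, with $\varepsilon$ chosen so that the probabilities sum to one. Tasks that are not mentioned are idle.

- With probability $\varepsilon$, the round is *joint*. We draw a fresh copy of $Z$. Each $j\in S$ receives a uniform instance of type $Z_j$, with the label opposite to its weight.
- For each $j\in S$ and each type $i$, with probability $\varepsilon\gamma_i\lambda_i$, the round is a *solo* round of kind $(j,i)$. Task $j$ receives a uniform instance of type $i$, with the label equal to its weight.

Consider a task in $S$. Each biased instance, whichever its type, appears with a negative label with probability $\varepsilon/D$, and with a positive label with probability $\lambda\varepsilon/D$. The fair instance appears with each label with probability $\varepsilon\gamma_3$. Hence the competitor is hidden. It suffers loss only on joint rounds, and its expected cost per round is $2\varepsilon\|\mathbf 1_S\|$.

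Clipping scores to $[-1,1]$ never increases a hinge loss, so we assume that all scores lie in this interval. Let $\pi_{t,j}=\mathbb E\,(1-h_{t,j}(\mathbf x))/2$, where $\mathbf x$ is an independent uniform biased instance. If $N=0$, let $\pi_{t,j}=0$.

Condition on the kind of round $t$, and also on $Z$ if the round is joint, but not on the competitor. An instance of type 1 or 2 is then uniform over all biased instances and has a fixed label. The fair instance has a uniform label. By Lemma 1, $h_{t,j}$ keeps its law under this conditioning and is independent of the current example. The conditional expected loss of learner $j$ is therefore $2\pi_{t,j}$ on a positive biased example, $2(1-\pi_{t,j})$ on a negative one, and $1$ on a fair example.

Jensen's inequality now shows that $\mathbb E\|\ell_t\|$ is at least $2\varepsilon$ times the right-hand side of Equation (8), evaluated at $(\pi_{t,j})_j$. That expression is convex in $(\pi_j)_j$. So the average cost over $T$ rounds is at least $2\varepsilon$ times its value at the time averages of the $\pi_{t,j}$. Let $T\to\infty$ along a subsequence on which these averages converge, and call the limits $\pi_j$. Equation (2) then gives Equation (8).

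If $\gamma_3=0$, the all-ones weight vector has expected loss $2N\varepsilon/D$ per round on task $j$. The expected loss of learner $j$ is at least $(2N\varepsilon/D)(1-\pi_{t,j}+\lambda\pi_{t,j})$. Taking the same limit gives Equation (9). ■

**Theorem 10** *For every absolute norm,*

$$
\frac{\kappa_0+1}2\;\le\;\mathrm{PI}\;\le\;\min\Big\{\Phi(\kappa),\ \frac{\kappa_0}2+\sqrt{2\kappa_0}+1\Big\}.
$$

*Moreover, a locally no-regret team cannot be $\alpha$-competitive for any $\alpha<\kappa_0$.*

**Proof** The upper bounds are Theorems 6 and 7. Let $S$ attain $\kappa_0$. With $\gamma_3=1$, Equation (8) reads $\alpha\|\mathbf 1_S\|\ge\frac12\|\mathbf 1_S\|+\frac12\mathbf c\cdot\mathbf 1_S$, which is the lower bound. For a locally no-regret team, take $\gamma_2=1$. Equation (9) forces $\pi_j=0$, and Equation (8) gives $\alpha\ge\kappa_0/\lambda$. Let $\lambda$ decrease to $1$. ■

For a symmetric norm, the price therefore lies between $\kappa/2+1/2$ and $\kappa/2+5/8$, whereas the best locally no-regret team has ratio exactly $\kappa$. The $p$-norms of Theorem 8 attain the lower end of this interval.

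Theorem 10 also shows that $\mathrm{PI}=1$ exactly for the weighted $L_1$ norms. These norms have $\kappa=1$. Conversely, $\mathrm{PI}=1$ implies $\|\mathbf 1\|=\mathbf c\cdot\mathbf 1$. For $0\le\mathbf v\le\mathbf 1$ we then have $\mathbf c\cdot\mathbf v\ge\|\mathbf v\|\ge\|\mathbf 1\|-\|\mathbf 1-\mathbf v\|\ge\mathbf c\cdot\mathbf v$.

We next show that the $r$-max norms attain the upper bound $\Phi(\kappa)$, along with the entire trade-off in Theorem 6.

**Theorem 11** *Consider the $r$-max norm, with $\kappa=k/r$ and $b^\star=\max\{\frac12,(4\kappa-3)^{-1/2}\}$. Then $\mathrm{PI}=\Phi(\kappa)$. Moreover, for $b\in[b^\star,1]$ and $a=(1+b)^2/(4b)$, the smallest competitive ratio of a locally $a$-competitive team is $a+(\kappa-1)b$.*

**Proof** Theorem 6 supplies the upper bounds, and Theorem 10 covers the cases $\kappa=1$ and $b=1$. We exclude these cases from now on.

Apply Lemma 9 to the set of all tasks. Give type 1 to a uniformly random set of $r$ tasks. Give each other task type 2 with probability $\theta/(\kappa-1)$ and type 3 otherwise, where $\theta\in[0,\kappa-1]$ is rational. Thus $(\kappa\gamma_1,\kappa\gamma_2,\kappa\gamma_3)=(1,\theta,\kappa-1-\theta)$. Let $\pi$ be the mean of the $\pi_j$. Summing the $r$ coordinates of type 1 shows that $\mathbb E\|\boldsymbol\xi\|\ge r(1-\pi)$. Dividing Equation (8) by $r$, we obtain

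$$
\alpha\ge1+(\lambda-1)\pi+\frac{\theta(1-\pi)}\lambda+\frac{\kappa-1-\theta}2.\tag{10}
$$

If $\kappa\ge7/4$, take $\lambda=3/2$ and $\theta=3/4$. The terms in $\pi$ cancel, leaving $\alpha\ge\kappa/2+5/8$.

If $\kappa<7/4$, take $\theta=\kappa-1$. The right-hand side is then a convex combination of $\lambda$ and $1+(\kappa-1)/\lambda$. Both tend to $\Phi(\kappa)$ as $\lambda$ tends to $\Phi(\kappa)$ through rational values, because $\Phi(\kappa)^2-\Phi(\kappa)=\kappa-1$. This proves the first claim.

For the trade-off, take $\theta=\kappa-1$, so that $\gamma_3=0$. Equation (9) gives $1+(\lambda-1)\pi\le a$. By rational approximation and compactness of $[0,1]$, some $\pi$ satisfies both this inequality and Equation (10) at $\lambda=(1+b)/(2b)$. The first inequality then says that $\pi\le(1-b)/2$. Since $b\ge b^\star$,

$$
\lambda(\lambda-1)=\frac{b^{-2}-1}4\le\kappa-1,
$$

so the right-hand side of Equation (10) is non-increasing in $\pi$. Its value at $\pi=(1-b)/2$ is $a+(\kappa-1)b$. ■

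When $k/r\ge7/4$, the optimum is attained only at $b=1/2$, where $a=9/8$. Hence no optimal team is locally $\beta$-competitive with $\beta<9/8$.

Finally, we show that the square-root term in Theorem 10 is needed for norms that are not symmetric.

**Theorem 12** *For every integer $M\ge3$ there is an absolute norm with $\kappa_0=M^2$ and $\mathrm{PI}\ge(\kappa_0+\sqrt{\kappa_0})/2$.*

**Proof** Take a set $L$ of $M^2$ tasks, and arrange $M^2$ further tasks in an $M\times M$ grid. Define

$$
\|\mathbf v\|=\max\Big\{\|\mathbf v_L\|_\infty,\ \frac M{M-1}\max_i\|\mathbf v_{\text{row }i}\|_1\Big\}.
$$

For non-empty $S\subseteq L$ we have $\mathbf c\cdot\mathbf 1_S/\|\mathbf 1_S\|=|S|$. If $S$ meets the grid, then $\|\mathbf 1_S\|\ge M/(M-1)$. In that case $L$ contributes at most $M(M-1)$ to the ratio, and each row contributes at most $1$. Hence $\kappa_0=M^2$.

Each task has a fair and an idle instance, as in Lemma 9. Draw independent uniform signs $\sigma_j$. The competitor's weight on the fair instance is $\sigma_j$ for $j\in L$, and $(1-2/M)\sigma_j$ on the grid. There are $M^2+1$ equally likely kinds of round, and tasks that are not mentioned are idle.

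- For each $j\in L$, there is a solo round on which task $j$ receives its fair instance with label $\sigma_j$.
- On the joint round, we draw a uniform row and an independent uniform column. The tasks in $L$, and those in the column but not the row, receive the fair instance with label $-\sigma_j$. The tasks in the row but not the column receive it with label $\sigma_j$.

Every task sees the two labels of its fair instance equally often, so the competitor is hidden. It pays nothing on solo rounds. On a joint round its losses equal $2$ on $L$ and sum to $2-2/M$ in every row, so it pays $2$.

By Lemma 1, a learner has expected loss at least $1$ on its fair instance, given the kind of round, the row and the column. By Jensen's inequality, the team's expected cost is at least $1$ on a solo round and at least $M$ on a joint round. Therefore $2\alpha\ge M^2+M$. ■

## 7. Discussion

Under a symmetric norm with large overlap, separate Perceptrons lose a factor of $\kappa$, and about half of this factor can be recovered without communication. Doing so requires the learners to give up both linear prediction and no-regret on their own tasks. One rule, Theorem 6 with $b=1/2$, comes within $1/8$ of the optimal ratio for all symmetric norms and all $k$ at once.

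Several questions remain. Kernel votes run in polynomial time, but we proved only an $o(T)$ additive term for them. Gaussian votes give a polynomial rate, but they require high-dimensional integration. We do not know whether one team can have the optimal ratio, polynomial running time, and convergence in a number of rounds polynomial in $B$. We also have not determined the exact price of the $p$-norms below the threshold in Theorem 8. Lastly, our lower bounds give each task its own instances. In multilabel classification all learners observe the same instance, which may help them coordinate, and the price in that setting may be smaller.

## Appendix A. Admissibility for the $p$-Norm

We use the rule of signs for exponential sums (see Jameson, 2006). If $0<q_1<\dots<q_n$ and the real coefficients $A_i$ are non-zero, then the number of real zeros of $x\mapsto\sum_iA_iq_i^x$, counted with multiplicity, is at most the number of sign changes in $A_1,\dots,A_n$.

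**Lemma 13** *Let $p>1$ and $\kappa\ge2^p-1$. If $v,v'\ge0$ and $v+v'=1$, then*

$$
(2v)^p+(2v')^p+(\kappa-1)(4vv')^p\le\kappa+1.\tag{11}
$$

**Proof** Since $4vv'\le1$, it suffices to treat $\kappa=2^p-1$. After division by $2^p$, the claim becomes $h(p)\le0$, where

$$
h(x)=(v')^x-2(2vv')^x+v^x+(4vv')^x-1.
$$

Assume by symmetry that $v'\le v$. If $v'$ is $0$ or $1/2$, then $h(p)=0$. Otherwise $v'<2vv'$, and both $v$ and $4vv'$ lie strictly between $2vv'$ and $1$. The coefficients, ordered by base, have three sign changes. Direct substitution gives $h(0)=h'(0)=h(1)=0$, so $h$ has no other zeros. Since $h(x)\to-1$ as $x\to\infty$, it is negative on $(1,\infty)$. ■

Now let $\omega$ be given by Equation (7), and put $g=s\,\omega(s)$ and $g'=(1-s)\,\omega(1-s)$. The numbers

$$
X=(2g)^p=\frac{(1+\kappa)s^p}{s^p+\kappa(1-s)^p},\qquad Y=(2g')^p=\frac{(1+\kappa)(1-s)^p}{(1-s)^p+\kappa s^p}
$$

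satisfy $(1+\kappa-X)(1+\kappa-Y)=\kappa^2XY$. Equivalently, $X+Y+(\kappa-1)XY=\kappa+1$. The left-hand side of this identity is strictly increasing in $X$. If $g+g'<1$, then raising $g$ to $1-g'$ would give a pair that violates Equation (11). Hence $g+g'\ge1$, and $\omega$ is admissible.

## References

E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58, 2017.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

O. Dekel, P. M. Long, and Y. Singer. Online learning of multiple tasks with a shared loss. *Journal of Machine Learning Research*, 8:2233–2264, 2007.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88:5–45, 2012.

X. Deng and C. H. Papadimitriou. Competitive distributed decision-making. *Algorithmica*, 16:133–150, 1996.

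Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proceedings of the ACM Symposium on Theory of Computing*, 1997.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *Proceedings of the Conference on Learning Theory*, 2014.

G. J. O. Jameson. Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. *The Mathematical Gazette*, 90:223–234, 2006.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems*, 2004.

V. Kanade, Z. Liu, and B. Radunović. Distributed non-stochastic experts. In *Advances in Neural Information Processing Systems*, 2012.

C. H. Papadimitriou and M. Yannakakis. On the value of information in distributed decision-making. In *Proceedings of the ACM Symposium on Principles of Distributed Computing*, 1991.

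S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40:1623–1646, 2011.

D. van der Hoeven, H. Hadiji, and T. van Erven. Distributed online learning for joint regret with communication constraints. In *Proceedings of the International Conference on Algorithmic Learning Theory*, 2022.

D. P. Woodruff and S. Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.

G. Wu and J. Zhu. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? In *Advances in Neural Information Processing Systems*, 2020.
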